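# Optimal Timing of Attack Is EXPTIME-Complete in Security Games with Surveillance Cost and Scheduling Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomized security schedules are usually computed against an attacker who knows the defender's strategy. An, Brown, Vorobeychik and Tambe replaced him with a Bayesian attacker who pays for each observation and decides when to stop watching. Their exact algorithms take exponential time, and we prove that this cannot be avoided. Suppose that the defender's feasible assignments are listed explicitly, and that the Dirichlet prior, the payoffs and the cost are given in binary. Then deciding whether the optimal attacker makes even one observation is EXPTIME-complete. Against this exactly optimal attacker, it is EXPTIME-hard to approximate the defender's optimal utility, or to find a near-optimal defense, within a fixed additive constant. This holds even for zero-sum payoffs in $[-2,2]$. Polynomial-time algorithms are therefore excluded without any complexity assumption. When the ratio of payoffs to surveillance cost is polynomially bounded, the same problems are solvable in polynomial space and are PSPACE-hard, even under the uniform prior.

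**Keywords:** Game Theory, Security, Optimal Stopping, Computational Complexity

## 1. INTRODUCTION

Security agencies use Stackelberg games to randomize checkpoints and patrols. The defender commits to a mixed strategy, and the attacker is assumed to know it when he chooses a target. If the defender's pure strategies are listed explicitly, an optimal commitment can be found by linear programming [7].

A real attacker has to acquire this knowledge at some expense. An et al. [1] captured this in their model of optimal stopping security games (OPTS). The attacker holds a Dirichlet prior on the defender's strategy, pays a fixed cost for each deployment he observes, and attacks when further surveillance is no longer worthwhile. They bounded the number of observations and solved the attacker's problem by backward induction over exponentially many observation vectors. Their two other algorithms, one exact and one heuristic, both aim to shrink this state space. Whether any exact algorithm can escape it was left unanswered.

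Other analyses of limited surveillance fix the number of observations [2], and show that the Stackelberg strategy or a small perturbation of it performs well when that number is large [5, 12]. For general stopping problems with bounded rewards, Goldberg and Chen [8] approximate the value to any fixed additive accuracy in time polynomial in the horizon. This does not identify the optimal stopping decisions, on which the defender's utility depends. Exponential-time lower bounds are known for probabilistic planning [11], queueing network control [13], and MDPs with a horizon written in binary [4]. In those problems the controller steers the system, and the reduction is free to design the dynamics. The OPTS attacker can only stop, and his observations are exchangeable draws from an urn. His problem is the classical Bayes sequential decision problem [3] with multinomial data and a conjugate prior. We know of no earlier hardness result for OPTS.

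In this paper we determine the complexity of OPTS when the feasible assignments are an explicit list, as the model allows under scheduling constraints. Our contributions are the following.

1. With the prior, payoffs and cost given in binary, the attacker's first decision is EXPTIME-complete (Theorem 11).
2. With a polynomially bounded ratio of payoffs to cost, it is PSPACE-complete, even under the uniform prior used in the experiments of [1] (Theorem 13).
3. Against the exactly optimal attacker, both lower bounds extend to approximating the defender's value or strategy within an additive constant, even with zero-sum payoffs (Theorem 14).

The proof makes certain unlikely sequences of observations spell out a computation. Every other observation causes an immediate attack. Along the remaining sequences, the value of information cancels the surveillance cost exactly, and what is left over evaluates the computation. The main difficulty is to maintain this cancellation at exponentially many beliefs, over an exponentially long time, with polynomially many targets that each have only two payoffs.

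We borrow three ideas. The starting problem comes from alternation [6]. Negation is removed by computing each value together with its complement, as in [9]. Iterating sums and maxima exponentially often, with an offset to handle signed quantities, follows Balaji et al. [4].

## 2. OPTIMAL STOPPING SECURITY GAMES

We recall the model of [1]. The defender has a list $\mathcal A$ of pure strategies, each covering $m$ targets, and commits to a distribution $\mathbf x$ on $\mathcal A$. An attack on a covered target $i$ pays the defender $R_i^d$ and the attacker $P_i^a$. If the target is uncovered, they receive $P_i^d\le R_i^d$ and $R_i^a\ge P_i^a$. Payoffs are *zero-sum* if $R_i^d=-P_i^a$ and $P_i^d=-R_i^a$. Let $M=\max_i(R_i^a-P_i^a)$, and let $u_i(A)$ be the attacker's payoff at target $i$ under $A\in\mathcal A$.

The attacker's prior has density proportional to $\prod_A x_A^{\alpha_A}$, with $\alpha_A>-1$. The uniform prior is $\alpha=0$. Each observation is an independent draw from $\mathbf x$ and costs $\lambda>0$. Suppose that he has made $t$ observations, of which $o_A$ were $A$. His belief is described by the *counts*

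$$N_A=\alpha_A+1+o_A,\qquad s=\sum_A N_A=s_0+t.$$

He expects to see $A$ next with probability $N_A/s$, and values target $i$ at $u_i(N)=\sum_A N_Au_i(A)/s$. Ignoring costs already paid, his optimal utility satisfies

$$v(N)=\max\Big\{\max_i u_i(N),\ \sum_A\frac{N_A}{s}\,v(N+e_A)-\lambda\Big\},\tag{1}$$

where $e_A$ is a unit vector. He attacks when indifferent, and breaks ties between targets by index.

Let $U(\mathbf x)$ be the defender's expected payoff against this attacker, when the observations and the deployment at the time of attack are independent draws from $\mathbf x$. Let $\mathrm{OPT}=\max_{\mathbf x}U(\mathbf x)$.

A game $G$ is given by the list $\mathcal A$ and its rational parameters in binary, and $|G|$ is the length of this description. We study three problems.

- **TIMING:** decide whether the attacker makes a first observation.
- **VALUE($\epsilon$):** compute a number within $\epsilon$ of OPT.
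- **DEFENSE($\epsilon$):** compute $\mathbf x$ with $U(\mathbf x)\ge\mathrm{OPT}-\epsilon$.

We call one of the last two problems hard for a class if every language in the class can be decided in polynomial time with one call to it. We write $z^+=\max\{z,0\}$.

## 3. ATTACKER'S DECISION PROBLEM

We first bound how long the attacker watches and how much he can gain by watching. Part (a) below is the horizon bound of [1].

**LEMMA 1.** *(a) The attacker attacks whenever $s+1\ge M/\lambda$.*

*(b) Suppose that his best target always lies in $\{0,\dots,K\}$, and that for each such $i$ the numbers $u_i(A)-u_0(A)$ lie in an interval of length 3. Then $v(N)-\max_iu_i(N)\le 9K/(16\lambda s^2)$.*

PROOF. Observing $A$ changes $u_i(N)$ by $(u_i(A)-u_i(N))/(s+1)$. This is at most $M/(s+1)$, which gives (a). The same formula shows that each $u_i$ is a martingale under the attacker's beliefs.

For (b), let him make $\tau$ more observations, where $\tau$ is a bounded stopping time. Let $Z_i$ be the resulting change in $u_i-u_0$. Each increment has conditional variance at most $9/(4s^2)$, so $\mathbb E Z_i^2\le 9\,\mathbb E\tau/(4s^2)$. His expected gain is at most

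$$\mathbb E\Big(\sum_{i=1}^K Z_i^2\Big)^{1/2}-\lambda\,\mathbb E\tau\ \le\ \frac{3\sqrt{K\,\mathbb E\tau}}{2s}-\lambda\,\mathbb E\tau\ \le\ \frac{9K}{16\lambda s^2}.\qquad\square$$

**PROPOSITION 2.** *For fixed $\epsilon>0$, all three problems can be solved in time $2^{\mathrm{poly}(|G|)}$. If $M/\lambda$ is polynomially bounded in $|G|$, they can be solved in polynomial space.*

PROOF. Let $\bar\tau=\lceil M/\lambda\rceil$. Recursion (1) has depth at most $\bar\tau$ and involves at most $(\bar\tau+1)^{|\mathcal A|}$ count vectors. All vectors at one depth have the same $s$, so the values have a common denominator with $(\bar\tau+1)\,\mathrm{poly}(|G|)$ bits. Backward induction gives the time bound for TIMING, and depth-first evaluation gives the space bound.

Given the attacker's decisions, $U(\mathbf x)$ is computed by the analogous recursion with transition probabilities $x_A$. It is the expectation of a function of $\bar\tau+1$ independent draws. If $B$ bounds the absolute defender payoffs, it follows that

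$$|U(\mathbf x)-U(\mathbf x')|\le B(\bar\tau+1)\|\mathbf x-\mathbf x'\|_1.$$

It therefore suffices to enumerate a grid of strategies whose coordinates have polynomially many bits. $\square$

## 4. ENCODING A COMPUTATION IN OBSERVATIONS

Recursion (1) can form positive combinations of future values and compare the result with the payoff from stopping. In this section we express an arbitrary computation using these two operations. We then represent its states by counts, in a way that individual targets can recognize.

### 4.1 Rectifier Networks

**DEFINITION 3.** *A* rectifier network *is a rooted acyclic graph in which every path from the root to a leaf has the same length $d$. Each leaf has value $1$ or $-1$. Every other node has one or two children and is either* plain *or* rectified. *The value of a plain node is the sum of its children's values. The value of a rectified node is the positive part of that sum.*

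We describe a network succinctly. Nodes are named by bit strings of one length, and the first three bits give the kind of node. (Unused codes are treated as leaves.) A Boolean circuit $\Gamma$ of fan-in two maps a node and a bit to the corresponding child.

**LEMMA 4.** *For every language in EXPTIME, an input can be converted in polynomial time into a network with the following properties. At every node, the sum of the children's values lies in $[-2,2]$. The root is rectified, and its sum is $1$ if the input is in the language and $-1$ otherwise.*

*On inputs of length $k$, the depth is $2^{\mathrm{poly}(k)}$. It is $2^{O(k)}$ for languages in $\mathrm{DTIME}(2^{O(k)})$, and polynomial for languages in PSPACE.*

PROOF. By [6], languages in these three classes are accepted by alternating machines in polynomial space, linear space and polynomial time, respectively. We may assume that every configuration has two successors, and that a halting configuration is its own successor. Let $d'$ bound the number of configurations in the first two cases, and the running time in the third.

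Put $\mathrm{val}(c,0)=1$ for accepting configurations $c$, and $-1$ for the others. Let $\mathrm{val}(c,i)$ be the maximum or minimum of $\mathrm{val}(c',i-1)$ over the successors $c'$, according to whether $c$ is existential or universal. The input is accepted exactly when $\mathrm{val}(c_{\rm init},d')=1$.

At level $i$ we create nodes with values $\mathrm{val}(c,i)$ and $-\mathrm{val}(c,i)$ for each $c$, and one node with constant value $-1$. Level 0 consists of leaves. The constant node at level $i>0$ reaches the one at level $i-1$ by a path of two edges.

Every other value at level $i>0$ is the maximum or minimum of two values $a,b\in\{-1,1\}$ at level $i-1$, where $-b$ is also available. We use

$$\max(a,b)=(a+(-b))^++b,\qquad \min(a,b)=(a+b)^++(-1).$$

Each right side is a plain node with two children: a rectified node with two children, and a plain node with one child. Finally, add a rectified root whose only child has value $\mathrm{val}(c_{\rm init},d')$. The depth is $2d'+1$, and children are computable by a circuit of polynomial size. $\square$

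### 4.2 Legal Observations

A walk down the network can be carried out by a program that writes bits $z_0,z_1,\dots$, one per step, in rounds of a fixed polynomial length $\ell$. At the start of a round, the most recent bits name the current node.

The first step of the round reads the kind of node. It halts at a leaf, writes 0 at a node with one child, and may write either bit at a node with two children. The following steps write the values of the gates of $\Gamma$, and then copy out the name of the chosen child.

Each step reads at most three of the last $r=\max\{8,2\ell\}$ bits. Its instruction depends only on its position in the round. The initial bits $z_{-r},\dots,z_{-1}$ are zeros followed by the name of the root.

Let $p\ge10r$ be a multiple of $\ell$. We introduce $2p$ *data strategies* $(j,b)$, where $j$ is taken modulo $p$ and $b\in\{0,1\}$. Counts never decrease, so we erase a bit by observing its complement:

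- observation number $2j+1$ *writes* bit $j$, and is $(j,z_j)$;
- observation number $2(j+r)+2$ *erases* bit $j$, and is $(j,1-z_j)$.

A bit is *live* at time $t$ if it has been written but not erased. This schedule makes sense for any two-sided bit sequence, which we call a *trace*. A *state* consists of a time and the values of the live bits.

We assign counts to a state as follows. If $j$ is the last bit written to its pair, then $(j,b)$ has count $3+\lfloor j/p\rfloor$, less 1 if $j$ is live and $z_j\ne b$. Each scheduled observation raises its own count by 1, and the counts determine the state. We also have:

- The counts at time 0 are 1 or 2, and their total at time $t$ is $4p-r+t$.
- Shifting a state forward by $2p$ observations adds 1 to every count.
- If observation $t+1$ concerns bit $j$, its count just beforehand is $\mu(t)=2+\lfloor j/p\rfloor$. This depends only on $t$.

A state is *legal* if it occurs in a run of the program. An observation is *legal* at that state if it continues a run. Every run ends at time $H=2\ell d$. A legal state is *rectified* if it starts a round at a rectified node.

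We transfer the network's values to the legal states. At time $H$, let $S$ be the value of the leaf. Earlier, let $S$ be the sum of $E$ over the legal successors. Put $E=S^+$ at rectified states and $E=S$ elsewhere. By Lemma 4, $|S|\le2$ everywhere, and the initial state has $S=1$ for an accepted input and $S=-1$ otherwise.

There are exponentially many states, so we group them by the few bits that currently matter.

**DEFINITION 5.** *For $0\le\phi<2p$, let $k=\lfloor\phi/2\rfloor$. Let $J_\phi$ consist of the two oldest live indices, $k-r$ and $k-r+1$, together with the indices read by step $\lceil\phi/2\rceil$. A* class *$q$ consists of $\phi$ and values $(b_j)_{j\in J_\phi}$. A state belongs to $q$ if a shift by a multiple of $2p$ takes it to time $\phi$ with $z_j=b_j$ for all $j\in J_\phi$.*

There are at most $64p$ classes, and they partition the states. The class of a legal state determines its legal observations. It also determines whether the state is rectified, whether its successors are rectified, and its value if it is a leaf.

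### 4.3 Recognizing Legal Observations

A target can only distinguish the strategies that cover it from those that do not. Accordingly, a *pattern* $\sigma$ assigns $+1$ to $p$ data strategies and $-1$ to the other $p$. Its inner product with the data counts is unchanged by a shift of $2p$. For a specified integer $\xi_\sigma$, write

$$X_\sigma=\sum_{A\text{ data}}\sigma(A)N_A-\xi_\sigma.$$

The next lemma gives patterns that recognize a class, and patterns that detect an illegal observation. The idea is to give positive signs to recent observations and negative signs to imminent ones, so that the sum peaks at the present moment.

**LEMMA 6.** *For each class $q$, the following patterns can be computed in polynomial time, with $|\xi_\sigma|\le6p$.*

*(a) A pattern $\sigma_q$ with $X=0$ on $q$ and $X\le-1$ on all other states. It is negative on the observations that are legal in $q$.*

*(b) For each data strategy $A$ that is illegal in $q$ and has $\sigma_q(A)=-1$, a pattern $\sigma_{q,A}$ that is positive on $A$, with $X=0$ on $q$ and $X\le0$ on all legal states.*

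PROOF. (a) Write $J=J_\phi$, and let

$$I^+=\{j:\ k-4r\le j<\lceil\phi/2\rceil\}\setminus J.$$

Then $3r\le|I^+|\le4r+1$. Let $I^-$ consist of the $|I^+|$ consecutive indices starting at $\lceil\phi/2\rceil$. Call the bits in $I^+\cup J\cup I^-$ *near*, and all other bits *far*.

Both strategies of a pair get sign $+1$ for $j\in I^+$, and sign $-1$ for $j\in I^-$. For $j\in J$, give $(j,b_j)$ sign $+1$ and its partner sign $-1$. Each remaining pair gets one sign of each kind, in either order. This is a pattern, and it is negative on the legal observations. Its inner product with the counts is constant on $q$, and we take that constant as $\xi$. Since the total count at time $\phi$ is less than $6p$, we have $|\xi|\le6p$.

Fix a trace. By periodicity, it suffices to consider $t_0\le t<t_0+2p$, where $t_0=2(k-4r)$. Since $p\ge10r$, every near bit is written and erased within this interval, and no other bit uses its pair during the interval.

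Let $\delta_j(t)\in\{0,1,2\}$ count the observations concerning bit $j$ up to time $t$. For $j\in J$, let $\eta_j(t)$ be $0$ if $j$ is not live, $1$ if it is live with $z_j=b_j$, and $-1$ otherwise. Then

$$X(t)=\sum_{j\in I^+}\big(\delta_j(t)-\delta_j(\phi)\big)-\sum_{j\in I^-}\delta_j(t)+\sum_{j\in J}\big(\eta_j(t)-1\big)+Z(t),\tag{2}$$

where $Z(t)$ has one term $\pm1$ for each live far bit. In particular $Z(t)\le r+1$. Also $X(\phi)=-2\nu$, where $\nu$ is the number of $j\in J$ with $z_j\ne b_j$. We claim that

$$X(t)\le-\min\{|t-\phi|,3\}.\tag{3}$$

For $t\ne\phi$ there are four cases.

- *A far bit older than the near bits is live.* The $3r$ bits $k-4r,\dots,k-r-1$ are then all erased during $(t,\phi]$. Hence $X(t)\le-3r+r+1\le-3$.
- *A far bit newer than the near bits is live.* All bits of $I^-$ have been written, and the first sum in (2) is at most $r+1$. Hence $X(t)\le2(r+1)-3r\le-3$.
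- *No far bit is live and $t<\phi$.* Every observation in $(t,\phi]$ concerns $I^+$ or writes a bit of $J$. Each contributes $-1$ to (2).
- *No far bit is live and $t>\phi$.* Suppose that $(\phi,t]$ contains $a$ writes and $e$ erasures, so $e\le a+1$. The newest bit is always live, so all these writes concern $I^-$ and contribute $-1$. The first two erasures concern $J$ and contribute $-1$. Later erasures contribute at most $1$. Thus $X(t)\le-a-e$ if $e\le2$, and $X(t)\le-a+e-4\le-3$ otherwise.

This proves (3), and hence (a).

(b) If the pair of $A$ holds no near bit, exchange the two signs in that pair. Part (a) applies to the resulting pattern.

Otherwise $A$ belongs to a bit $j\in I^-\cup J$. Change its sign to $+1$, and change the sign of $A'=(k-4r,0)$ to $-1$. The new inner product is again constant on $q$. Normalized to vanish there, it equals

$$X'(t)=X(t)+2\cdot\mathbf 1[A\text{ is seen in }(t_0,t]]+2\cdot\mathbf 1[A'\text{ is not seen in }(t_0,t]].$$

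The last indicator is nonzero only for $t\le2(k-3r)+1$, before bit $j$ is written. So the two indicators are never both nonzero, and (3) gives $X'(t)\le0$ when $|t-\phi|\ge2$.

It remains to treat a legal state with $|t-\phi|\le1$ at which $A$ has been seen. Take the trace to be a shift of a run leading to this state, extended arbitrarily.

Suppose that $A$ was seen by time $\phi$. Then $j\in J$ and $z_j\ne b_j$. If $j$ is live at $t$, it contributes $-2$ to (2) and no term is positive, so $X'(t)\le0$. If it is not live, observation $\phi+1$ erased it. But then $A=(j,1-b_j)$ is the legal observation in $q$, contrary to assumption.

Suppose instead that $A$ is observation $\phi+1$. If $\nu\ge1$, then $X'(t)=-2\nu+1<0$. If $\nu=0$, the trace observes $A$ at a state of class $q$. Erasures always follow the schedule, and the writes of a run are legal. So $A$ would be legal in $q$, which is again a contradiction. $\square$

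## 5. HARDNESS OF COMPUTING AN OPTIMAL ATTACKER POLICY

### 5.1 The Game

We use three kinds of *working targets*, numbered $1,\dots,K$.

- Each pattern $\sigma_{q,A}$ has a *wall*, which becomes attractive after an illegal observation.
- Each class $q$ has a *ramp* with pattern $\sigma_q$. It compensates for the declining effect of observations on the attacker's belief.
- Each class $q$ has a *tuner* with pattern $\sigma_q$. It makes the compensation exact.

Thus $K\le64p(p+2)$. Write $\sigma_i,\xi_i,X_i$ for the quantities attached to working target $i$.

The list $\mathcal A$ contains the data strategies, three strategies $A^+,A^-,A^0$, a strategy $B_q$ for each class, and a strategy $C_j$ for each working target. Extend each $\sigma_i$ to a sign vector on $\mathcal A$ by

$$\sigma_i(A^+)=\sigma_i(A^0)=1,\qquad\sigma_i(A^-)=-1,$$

$$\sigma_i(B_q)=1\iff i\text{ is the tuner of }q,\qquad \sigma_i(C_j)=-1\iff i=j.$$

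A strategy covers $i$ exactly when its sign is $-1$. We set $R_i^a=1+y_i$ and $P_i^a=-1+y_i$, for small numbers $y_i$ chosen below.

There is also a target 0, covered only by $A^0$, with $R_0^a=0$ and $P_0^a=-\zeta$. The choice of $\zeta\in\{0,1\}$ matters only in Section 6. Finally, each strategy covers enough private dummy targets to cover exactly $m=K+2$ targets. A dummy always pays the attacker $-2$, so it is never attacked. Note that $M=2$.

Set

$$\Lambda=1000(H+p+K),\quad s_0=\Lambda^3,\quad w=\Lambda^2,\quad\theta=\frac1\Lambda,\quad\lambda=\frac1{2s_0},\quad\gamma=\frac1{4s_0}.$$

We specify the prior through the initial counts. Data strategies have their counts from time 0. The strategies $A^0$, $B_q$ and $C_i$ have counts $1$, $w$ and $c_i$. The free parameters will satisfy

$$1\le c_i\le2w,\qquad|y_i|\le1/w.\tag{4}$$

The counts of $A^+$ and $A^-$ are determined by

$$N_{A^+}+1+\sum_ic_i=\frac{s_0-4p+r}2+5p,\qquad N_{A^-}+\sum_qw=\frac{s_0-4p+r}2-5p.$$

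The total count is $s_0$, every count is at least 1, and $N_{A^-}\ge0.498s_0$.

We measure utilities relative to target 0 and multiply them by $s$. Define

$$L_i(N)=s\big(u_i(N)-u_0(N)\big)=\sigma_i\cdot N+\zeta N_{A^0}+y_is,\qquad h(N)=\max_{1\le i\le K}L_i(N),$$

and $F(N)=s\,(v(N)-u_0(N))$. Since $u_0$ is a martingale, (1) becomes

$$F(N)=\max\{h(N)^+,Q(N)\},\qquad Q(N)=\frac1{s+1}\sum_AN_AF(N+e_A)-\lambda s.\tag{5}$$

The attacker observes exactly when $Q(N)>h(N)^+$.

We identify a legal state with the count vector in which all non-data strategies have their initial counts. Non-data observations are always illegal. At a legal state,

$$L_i(N)=X_i+g_i(t),\qquad L_i(N+e_A)=X_i+g_i(t+1)+\sigma_i(A)+\zeta\,\mathbf 1[A=A^0],\tag{6}$$

where

$$g_i(t)=\xi_i+10p+\zeta-2c_i+2w\,\mathbf 1[i\text{ is a tuner}]+y_i(s_0+t).\tag{7}$$

Thus $(c_i,y_i)$ controls the affine function $g_i$ and affects no other $g_j$.

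### 5.2 The Attacker's Optimal Policy

The attacker expects almost every observation to be $A^+$ or $A^-$, which move $h$ by about $\pm1$. In the units of (5), an observation is worth about $1/2$ when $h=0$, and it also costs about $1/2$. We show that he stops as soon as $h$ moves away from zero.

**LEMMA 7.** *Assume (4). At any count vector with $t\le H+1$ and $|h(N)|\ge1/4$, the attacker attacks, so $F(N)=h(N)^+$.*

PROOF. Let $f(z)=\frac12(z+\frac14)^++\frac12(z-\frac14)^+$. This function is nondecreasing and 1-Lipschitz. It satisfies $f(z)\ge z^+$, with equality for $|z|\ge1/4$. Moreover,

$$\frac{f(z+1)+f(z-1)}2-f(z)=\frac{(1-|z+\frac14|)^++(1-|z-\frac14|)^+}4\le\frac38.$$

We prove by backward induction that

$$F(N)\le f(h(N))+\frac{(t-H-1)^+}{16}\qquad\text{for all count vectors with }t\le H+1+32K.$$

At the last of these times, Lemma 1(b) and $\lambda s\ge1/2$ give $F-h^+\le9K/8\le2K$, as required.

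At earlier times we have $N_{A^-}/s\ge0.49$, $N_{A^0}/s\le0.001$ and $|y_i|\le0.001$. Up to the error $0.001$, observing $A^-$ lowers $h$ by 1, observing $A^0$ raises it by at most 2, and any other observation raises it by at most 1. Therefore

$$\sum_A\frac{N_A}sf(h(N+e_A))\le f(h(N))+\frac38+0.022\le f(h(N))+\frac7{16}.$$

Using $F\ge0$, $\lambda s\ge1/2$ and the induction hypothesis, we get

$$Q(N)\le f(h(N))-\frac1{16}+\frac{(t-H)^+}{16}.$$

Together with $h^+\le f(h)$, this completes the induction. For $t\le H+1$ and $|h|\ge1/4$ it gives $F\le h^+$. $\square$

At states that are not rectified, we must prevent the attacker from stopping when $S$ is negative. We do this with a small positive offset. Put $\beta_q=0$ for rectified classes and $\beta_q=1/s_0$ for all others. Let $a_q\le2$ be the number of legal observations in $q$, and let $\beta'_q$ be the common offset of the successors. Let $\chi_q$ be the leaf value for a leaf class, and 0 for other classes.

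We call the parameters *calibrated* if they satisfy (4) and the following conditions hold at every legal state $N$, with class $q$ and time $t$.

- **(C1)** $h(N)<0$.
- **(C2)** $|h(N+e_A)|\ge1/4$ for every illegal $A$. The sign is positive for $A^+$ and $A^0$, and negative for $A^-$.
- **(C3)** $\displaystyle\sum_{A\text{ illegal}}N_A\,h(N+e_A)^++a_q\,\mu(t)\,\beta'_q=(s+1)(\lambda s+\beta_q+\gamma\chi_q)$.

**LEMMA 8.** *With calibrated parameters, the attacker makes a first observation if and only if the input is accepted.*

PROOF. Put $\pi_H=1$ and $\pi_t=\pi_{t+1}\,\mu(t)/(s_0+t+1)$, so $0<\pi_t\le1$. We show by backward induction that at legal states

$$Q(N)=\beta_q+\gamma\pi_tS(N),\qquad F(N)=\beta_q+\gamma\pi_tE(N).$$

By (C2) and Lemma 7, $F=h^+$ after every illegal observation. Substitute this, the induction hypothesis and (C3) into (5). The result is

$$Q(N)=\beta_q+\gamma\chi_q+\gamma\pi_t\sum_{A\text{ legal}}E(N+e_A).$$

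Leaves occur exactly at time $H$, so this is the first formula.

By (C1), $F=Q^+$. At a rectified state $\beta_q=0$, and hence $F=\gamma\pi_tS^+$. At any other state $Q\ge1/s_0-2\gamma>0$, and hence $F=Q$. This proves the second formula.

The initial state is rectified. There $Q=\gamma\pi_0$ for an accepted input and $Q=-\gamma\pi_0$ otherwise. $\square$

### 5.3 Calibrating the Payoffs and the Prior

Condition (C3) consists of exponentially many equations. The next lemma reduces them to one identity in $t$ for each class.

**LEMMA 9.** *Assume (4). Suppose that for $0\le t\le H+1$:*

1. *$-2\theta\le g_i(t)<0$ for walls and ramps, and $|g_i(t)+\frac12|\le\frac1{10}$ for tuners;*
2. *for each class $q$, the walls that have $X_i=0$ at some legal state of $q$ share one function $g_q^{\rm wall}$, and $g_q^{\rm wall}(t)\le g_q^{\rm ramp}(t)$.*

*Then (C1) and (C2) hold, and the sum over illegal observations in (C3) equals*

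$$n_1\big(1+g_q^{\rm ramp}(t+1)\big)+\zeta+n_2\big(1+g_q^{\rm wall}(t+1)\big)+w\big(1+g_q^{\rm tun}(t+1)\big).$$

*Here, with $\xi$ and $c$ denoting the parameters of the ramp of $q$,*

$$n_1=\frac{s+\xi+10p}2-c,\qquad n_2=\frac{4p-r+t-\xi}2-a_q\mu(t)+c.$$

PROOF. By Lemma 6, every $X_i$ is at most 0 at a legal state of $q$, which gives (C1). The walls, ramp and tuner of $q$ have $X_i=0$. All other ramps and tuners have $X_i\le-1$. The class has at least one wall, since $p$ data strategies are negative under $\sigma_q$ and at most two are legal. Equation (6) now gives four cases for an illegal $A$.

- The ramp of $q$ is positive on $A$. It attains the maximum, so $h(N+e_A)=1+g_q^{\rm ramp}(t+1)$, plus $\zeta$ if $A=A^0$. These strategies have total count $n_1$.
- $A$ is a data strategy with $\sigma_q(A)=-1$, or is the strategy $C_i$ of the ramp of $q$. A wall attains the maximum, so $h(N+e_A)=1+g_q^{\rm wall}(t+1)$. These strategies have total count $n_2$.
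- $A=B_q$. The tuner of $q$ attains the maximum, so $h(N+e_A)=1+g_q^{\rm tun}(t+1)\in[0.4,0.6]$.
- $A=A^-$, or $A=B_{q'}$ with $q'\ne q$. Then $h(N+e_A)\le-0.4$.

These cases give (C2) and the stated sum. $\square$

On the times $t\equiv\phi\pmod{2p}$ of a class, $\mu(t)=\mu(\phi)+(t-\phi)/(2p)$. For that class we use this affine expression for all $t$, so $n_1$ and $n_2$ are affine too. Define $\kappa_q$ by

$$\begin{aligned}w\,\kappa_q(t)={}&(s+1)(\lambda s+\beta_q+\gamma\chi_q)-n_1\big(1+g_q^{\rm ramp}(t+1)\big)\\&-n_2\big(1+g_q^{\rm wall}(t+1)\big)-\zeta-a_q\mu(t)\beta'_q.\end{aligned}\tag{8}$$

This does not involve the parameters of any tuner. By Lemma 9, (C3) is equivalent to

$$1+g_q^{\rm tun}(t+1)=\kappa_q(t).\tag{9}$$

The left side of (9) is affine in $t$, whereas (8) contains the quadratic term $\lambda s(s+1)$. The ramp is there to cancel that term.

**LEMMA 10.** *Calibrated rational parameters can be computed in time polynomial in $p$ and $\log H$.*

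PROOF. Use (7) to set $g_i(t)=-\theta$ for every wall, and $g_i(t)=-\theta+t/s_0$ for every ramp. Explicitly,

$$\text{walls: } y_i=0,\ \ 2c_i=\xi_i+10p+\zeta+\theta;\qquad\text{ramps: } y_i=\frac1{s_0},\ \ 2c_i=\xi_i+10p+\zeta+\theta+1.$$

Then $2p\le c_i\le9p$, and the requirements of (4) and Lemma 9 on walls and ramps hold.

We first estimate $\kappa_q(t)$ for $-1\le t\le H+2p$. Both functions $g(t+1)$ in (8) are within $(t+1)/s_0$ of $-\theta$. Also $|n_1|+|n_2|\le s_0$, and

$$n_1+n_2=\frac{s_0}2+7p-\frac r2+t-a_q\mu(t),\qquad\lambda s(s+1)=\frac{s_0}2+t+\frac12+\frac{t(t+1)}{2s_0}.$$

The leading part of (8) is therefore $s_0/2-(1-\theta)s_0/2=w/2$. The remaining terms total at most $20(H+p)\le\Lambda$ in absolute value. Hence

$$|\kappa_q(t)-\tfrac12|\le1/\Lambda.\tag{10}$$

Our choice of ramp gives $n_1=(s-1-\theta-\zeta)/2$ and $1+g_q^{\rm ramp}(t+1)=2\lambda(s+1)-\theta$. Consequently,

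$$\lambda s(s+1)-n_1\big(1+g_q^{\rm ramp}(t+1)\big)=\lambda(s+1)(1+\theta+\zeta)+\theta n_1.$$

The quadratic term has cancelled, so $\kappa_q$ is affine. The slope of $w\kappa_q$ is

$$\lambda(1+\theta+\zeta)+\frac\theta2+\beta_q+\gamma\chi_q-(1-\theta)\Big(\frac12-\frac{a_q}{2p}\Big)-\frac{a_q\beta'_q}{2p},$$

which has absolute value at most 1.For the tuner of $q$, let $y_i$ be the slope of $\kappa_q$, and set

$$2c_i=\xi_i+10p+\zeta+2w+y_is_0+1-\kappa_q(-1).$$

By (7), equation (9) then holds identically in $t$. We have $|y_i|\le1/w$, so $|y_is_0|\le\Lambda$ and $|c_i-w|\le\Lambda$. This gives (4). Finally, (9) and (10) give the tuner condition of Lemma 9. $\square$

Combining these lemmas yields our main result.

**THEOREM 11.** *With an explicit list of pure strategies and rational parameters in binary, TIMING is EXPTIME-complete. Moreover, there is a constant $c>0$ such that no deterministic algorithm solves it in time $\mathrm{poly}(|G|)\,(1+M/\lambda)^c$.*

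PROOF. Membership is Proposition 2. For hardness, apply Lemma 4 and take $p$ to be the smallest multiple of $\ell$ that is at least $10r$. The game has polynomially many targets and strategies, and $\log H$ is polynomial. Lemmas 10 and 8 complete the reduction.

By the time hierarchy theorem [10], some language is in $\mathrm{DTIME}(2^{3k})$ but not in $\mathrm{DTIME}(2^k)$. For this language $H=2^{O(k)}$, and hence $M/\lambda=4\Lambda^3=2^{O(k)}$. An algorithm with a sufficiently small exponent $c$ would decide it in time $O(2^k)$. $\square$

### 5.4 Uniform Priors

When $H$ is polynomial, we can take $p>H$. Each class then occurs at only one time, which leaves enough freedom to make all counts integers.

**LEMMA 12.** *If $p>H$, calibrated parameters with integer initial counts can be computed in time polynomial in $p$.*

PROOF. For both walls and ramps, set

$$c_i=\Big\lceil\frac{\xi_i+10p+\zeta}2\Big\rceil,\qquad y_is_0=2c_i-(\xi_i+10p+\zeta)-\theta.$$

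Then $g_i(t)=-\theta+y_it$, where $y_is_0\in\{-\theta,1-\theta\}$ depends only on the parity of $\xi_i$. If $X_i=0$ at a state, then $\xi_i$ has the parity of the total data count. So all walls and ramps with $X_i=0$ in a given class share one function $g_i$. The requirements of (4) and Lemma 9 on these targets hold. The proof of (10) also applies unchanged.

Legal states of $q$ occur only at $t=\phi$, so (9) is needed only there. For the tuner of $q$, take $c_i=w$ and

$$y_i=\frac{\kappa_q(\phi)-1-(\xi_i+10p+\zeta)}{s_0+\phi+1}.$$

This gives (9) at $t=\phi$, with $|y_i|\le17p/s_0\le1/w$. The function $g_i$ varies by at most $2p/w$ on $[0,2p]$, so (10) gives the tuner condition of Lemma 9. Since $r$ and $s_0$ are even, the counts of $A^+$ and $A^-$ are integers too. $\square$

**THEOREM 13.** *With an explicit list of pure strategies and polynomially bounded $M/\lambda$, TIMING is PSPACE-complete. It is PSPACE-hard even when $\alpha=0$ and $M/\lambda=4|\mathcal A|$.*

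PROOF. Membership is Proposition 2. For a language in PSPACE, Lemma 4 gives polynomial $H$. Choose a polynomial $p>H$ that is a multiple of $\ell$ and at least $10r$. Apply Lemma 12.

Now replace each strategy $A$ by as many copies as its initial count. Give each copy $\alpha=0$ and its own dummy targets. The new list has $s_0=\Lambda^3$ strategies, which is polynomial. Target utilities and transition probabilities depend only on the total count of each group of copies. Thus (1) is unchanged, and Lemma 8 applies. $\square$

## 6. OPTIMAL DEFENSE STRATEGY

In these games very little of the attacker's utility depends on his first decision. The defender's utility, however, depends on it by a constant amount. She can make the first observation one that provokes an immediate attack, but this helps her only if he looks.

**THEOREM 14.** *Consider games with an explicit list of pure strategies and zero-sum payoffs in $[-2,2]$, played against the exactly optimal attacker. Both VALUE$(1/20)$ and DEFENSE$(1/5)$ are EXPTIME-hard, and both can be solved in exponential time. If $M/\lambda$ is polynomially bounded, both can be solved in polynomial space and are PSPACE-hard, even when $\alpha=0$.*

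PROOF. The upper bounds are Proposition 2. For the lower bounds, use the games of Theorems 11 and 13 with zero-sum defender payoffs. In the latter games, $A^+$ and $A^-$ refer to any one copy, and $A^0$ has only one copy.

If the input is rejected, the attacker attacks immediately. By (C1) he chooses target 0, so $U(\mathbf x)=\zeta x_{A^0}$.

If the input is accepted, he makes a first observation. By (C2) and Lemma 7, seeing $A^-$ makes him attack target 0. Seeing $A^+$ or $A^0$ makes him attack a working target. Every working target is covered by $A^-$, and is uncovered by $A^+$ and $A^0$.

*Value.* Take $\zeta=0$. A rejected input gives $\mathrm{OPT}=0$. For an accepted input, let the defender play $A^+$ with probability $1/4$ and $A^-$ otherwise. With probability $1/4$ a working target $i$ is attacked, and her expected payoff is $1/2-y_i$. Otherwise she receives 0. Hence $\mathrm{OPT}>0.12$, and an estimate within $1/20$ distinguishes the two cases.

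*Strategy.* Take $\zeta=1$. A rejected input gives $\mathrm{OPT}=1$, so every $1/5$-optimal strategy has $x_{A^0}\ge4/5$. For an accepted input, playing $A^-$ shows that $\mathrm{OPT}\ge0$.

Suppose that the input is accepted and $x_{A^0}\ge4/5$. With probability at least $4/5$, the attacker sees $A^0$ and attacks a working target. That target is uncovered with probability at least $4/5$, so the defender's expected payoff is at most $-0.599$. In every other case she receives at most $1.001$. Thus

$$U(\mathbf x)\le-0.8\cdot0.599+0.2\cdot1.001<-1/5,$$

and $\mathbf x$ is not $1/5$-optimal. Comparing $x_{A^0}$ with $4/5$ therefore decides the input. $\square$

## 7. CONCLUSIONS

For explicitly listed defender strategies, a Stackelberg commitment can be computed in polynomial time. Letting a Bayesian attacker choose when to stop costly surveillance makes the problem provably exponential. His optimal first decision is EXPTIME-complete, and even a coarse approximation of the defender's optimum against him is EXPTIME-hard in zero-sum games. With a polynomially bounded ratio of payoffs to cost, the complexity drops to PSPACE, and hardness persists under the uniform prior. Since the attacker's problem is a Bayes sequential decision problem with multinomial data, a conjugate prior and a constant sampling cost, that classical problem is EXPTIME-hard as well.

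The results have two limits. First, the construction uses scheduling constraints and a growing number of resources. It does not settle the single-resource case, or the case of a fixed number of pure strategies with $\lambda$ in binary. Second, it relies on the attacker being exactly optimal. In Theorem 11 his first decision has a doubly exponentially small margin. Our lower bounds therefore do not apply to approximating his own utility to a fixed accuracy, or to models with appreciable noise in his cost or decisions. They show that an efficient general algorithm for the defender requires a change of this kind in the model, or a restriction on the games.
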